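# Random Regularization Makes Non-convex Bi-level Optimization Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyper-objective of a bi-level problem with a non-convex lower level is in general discontinuous. We prove that a small random perturbation of the lower level makes the expected hyper-objective smooth, for every instance with smooth data. Random polynomials of degree $2k$ give $k$ bounded derivatives. This holds for non-convex or discrete lower levels with coupled non-convex constraints, needs no constraint qualification, and extends to any number of levels. Without coupled constraints, a Tikhonov term with random center and weight already gives a Lipschitz gradient. Its number of random coefficients is minimal, and the Lipschitz constant is optimal up to an absolute factor. Implicit and unrolled differentiation can get the sign of this gradient wrong, whereas the value-function interior-point direction estimates it consistently. Given a global lower-level solver, a variant of that direction finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4})$ solves. None of the bounds depends on the upper-level dimension.

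## 1. Introduction

In hyper-parameter optimization, meta learning and incentive design, a leader chooses $x$ while anticipating the solution $y$ of a second optimization problem. Such a Bi-Level Optimization (BLO) problem reads

$$\min_{x\in\mathbb R^m}\varphi(x),\qquad \varphi(x)=\min_{y\in S(x)}F(x,y),\qquad S(x)=\operatorname*{argmin}_{y\in Y(x)}f(x,y), \tag{1}$$

with Upper-Level (UL) objective $F$ and Lower-Level (LL) objective $f$. We take

$$Y(x)=\{y\in Y:\ c_i(x,y)\le 0,\ i=1,\dots,q\}\cup\{y^0\}.$$

Here $Y$ is an arbitrary compact subset of the closed unit ball $\mathbb B\subset\mathbb R^n$, possibly discrete, and $y^0\in Y$ is a default action that is always allowed. When $q=0$ we have $Y(x)=Y$. After rescaling, this case includes unconstrained problems whose sub-problem solutions stay in a fixed ball.

When the LL problem is non-convex, its solution jumps, and so does $\varphi$. Liu et al. (2021) addressed this with the Bi-level Value-Function-based Interior-point Method (BVFIM), which combines Tikhonov regularization with a log-barrier on the LL value function. Their approximations are differentiable when the regularized sub-problems have unique solutions, which a small fixed regularizer cannot ensure. Their convergence theorem concerns global minimizers of the approximations.

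Two questions remain. Can a small regularizer really make a non-convex BLO smooth? Does a gradient iteration built from value functions then converge at a polynomial rate? We show that both answers are yes when the regularizer is random and the UL objective is averaged over it.

### 1.1 Related Work

**Table 1.** Structural requirements beyond smoothness and boundedness. $\Phi$ is the expected hyper-objective in Eq. (2).

| Work | Requirement | Conclusion |
|---|---|---|
| Ghadimi & Wang (2018) | strongly convex LL | $\nabla\varphi$ Lipschitz, rates |
| Kwon et al. (2024), Chen et al. (2024) | error bound or Polyak–Łojasiewicz condition | rates for penalty methods |
| Bolte et al. (2025) | LL is Morse for every $x$ | smooth branches of local solutions |
| Yang et al. (2026) | definable data, $\varphi$ locally Lipschitz | Clarke stationarity, rates |
| Liu et al. (2021) | none | epi-convergence |
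| This paper | none | $\Phi$ smooth to any prescribed order, rates |

**General non-convex BLOs.** Smooth BLOs are as hard as general lower semicontinuous minimization (Bolte et al., 2024), so a smooth theory must either restrict or perturb the problem. Jiang et al. (2025) convolve an algorithm-defined hyper-objective with a Gaussian in all $m$ UL variables. We leave $x$ unperturbed, and our noise has a dimension unrelated to $m$.

**Perturbed lower levels.** Random linear terms smooth linear programs (Berthet et al., 2020) and strongly convex lower levels with linear constraints (Khanduri et al., 2023). For structured predictors, McAllester et al. (2010) obtain the gradient of an expected loss as a limit of loss-adjusted solves. For general non-convex objectives, the stability bound of Suggala & Netrapalli (2020) shows that a random linear term makes $\Phi$ Lipschitz when $q=0$. Economists study related questions as smoothing by aggregation (Trockel, 1984).

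**Techniques.** The closest argument is due to Neel et al. (2020), who prove differential privacy on separated discrete sets by shifting the set of noise vectors that select a given point. Lemma 1 starts from such a shift. Log-concavity of choice probabilities goes back to Prékopa (1973) and Caplin & Nalebuff (1991). We also use the interpolation formula of Kergin (1980) and Micchelli (1980). To our knowledge, bounds on the second and higher derivatives of $\Phi$ that hold for all non-convex lower levels are new.

### 1.2 Our Contributions

1. Random polynomials of degree $2k$ give $\Phi$ bounded derivatives up to order $k$, under coupled non-convex constraints and for any number of levels (Theorem 3, Corollary 1).
2. When $q=0$, a random Tikhonov term gives a Lipschitz gradient (Theorem 1). This is sharp in three respects (Proposition 2).
3. The BVFIM direction estimates this gradient, including the contribution of jumps (Theorem 2). Value-function methods reach $\epsilon$-stationarity with polynomially many solves, independently of $m$ (Theorem 4).

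The guarantees concern $\Phi$, which approximates $\varphi$ in the sense of Proposition 1. Like the analysis of Liu et al. (2021), the algorithms assume global solutions of the sub-problems in $y$.

## 2. Gradient-based Methods for Perturbed BLOs

We replace $f$ by $f+r_0(y)$ and $c_i$ by $c_i+r_i(y)$, where the $r_i$ are polynomials with a random coefficient vector $\omega$ of density $p$. For each $x$, the perturbed LL solution $z(x,\omega)$ is almost surely unique (Appendix A). The expected hyper-objective is

$$\Phi(x)=\mathbb E\,F(x,z(x,\omega)). \tag{2}$$

It is also the exact objective of a leader who faces a population of slightly different followers. We use two perturbations, each with a scale $0<\sigma\le1$.

**Tikhonov noise** ($q=0$). Here $\omega=(\xi,t)\in\mathbb R^{n+1}$, and $r_0$ is
$$r_\omega(y)=\tfrac t2\|y\|^2-\langle\xi,y\rangle .$$
We require $p$ to be log-concave with $\sqrt p\in H^1(\mathbb R^{n+1})$. One example is the *Gaussian law* $N((0,t_0),\sigma^2I)$. Another is the *cosine law*, in which $\xi_1,\dots,\xi_n,t-2\sigma$ are independent with density $\sigma^{-1}\cos^2(\pi u/2\sigma)$ on $[-\sigma,\sigma]$. The cosine law is bounded and has $t>0$.

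**Polynomial noise of degree $2k$.** Each of $r_0,\dots,r_q$ has degree at most $2k$. All monomial coefficients are independent with logistic density $(4\sigma)^{-1}\operatorname{sech}^2(u/2\sigma)$.

Moving $x$ changes $f(x,\cdot)$ by an arbitrary smooth function, which no translation of $\omega$ can absorb. Smoothness of $\Phi$ therefore does not follow from the usual convolution argument.

Explicit (unrolled) and implicit methods differentiate each sample $F(x,z(x,\omega))$. They miss the probability that flows between distant minimizers.

**Example 1.** Let $Y=[-1,1]$, $f=(y^2-\frac14)^2-xy$ and $F=b(y)-x$, where $b$ is smooth and equals $\operatorname{sign}y$ for $|y|\ge\frac14$. Use the cosine law. For small $|x|$ and $\sigma$, the solution is a nondegenerate minimizer near $\frac12\operatorname{sign}(x+\xi)$. Almost every sample has derivative $-1$, and both kinds of method return this value. However, $\Phi(x)=\mathbb E\operatorname{sign}(x+\xi)-x$, so $\Phi'(0)=2/\sigma-1>0$.

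## 3. Randomized Value-Function-based Interior-point Method

Let $q=0$ and use Tikhonov noise. Given $x$ and $\omega$, write $z=z(x,\omega)$ and define the LL gap
$$d(y)=f(x,y)+r_\omega(y)-f(x,z)-r_\omega(z).$$
For $\mu,\tau>0$, put $s=\mu/\tau$ and $\beta(d)=-\tau\ln(1-d/\mu)$, with $\beta(d)=+\infty$ for $d\ge\mu$. Take any measurable choice

$$y\in\operatorname*{argmin}_{y'\in Y}\ F(x,y')+\beta(d(y')) \tag{3}$$

and set

$$G=\nabla_xF(x,y)+\beta'(d(y))\,\big(\nabla_xf(x,y)-\nabla_xf(x,z)\big). \tag{4}$$

This is the BVFIM direction for the LL objective $f+r_\omega$, with no further quadratic terms. We also allow the limit $\tau=\infty$ at fixed $s$. It gives $\beta(d)=d/s$, and we call Eq. (4) the *penalty direction* in that case.

**Algorithm 1 (randomized BVFIM).** For $j=0,\dots,T-1$:

1. Draw a fresh $\omega$ and compute $z(x_j,\omega)$.
2. Compute $y$ by Eq. (3) and $G_j$ by Eq. (4).
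3. Set $x_{j+1}=x_j-\alpha G_j$.

Return a uniformly chosen $\hat x\in\{x_0,\dots,x_{T-1}\}$.

For coupled constraints we use polynomial noise and a soft penalty. For $\lambda\ge1$ and $w\in\mathbb R^{q+1}$, let
$$\Gamma_y(w)=w_0+\lambda^{-2}\ln\Big(1+\sum_{i=1}^qe^{\lambda^3w_i}\Big)\quad(y\ne y^0),\qquad \Gamma_{y^0}(w)=w_0,$$
and define

$$\tilde f(x,y)=\Gamma_y\big((f+r_0,\,c_1+r_1,\dots,c_q+r_q)(x,y)\big). \tag{5}$$

The algorithm then uses the penalty direction for the LL problem $\min_Y\tilde f(x,\cdot)$, with $\nabla_x\tilde f$ in place of $\nabla_xf$.

## 4. Theoretical Investigations

This section states the smoothness results. All proofs are in the Appendix. Fix $\ell\ge1$. We begin with Tikhonov noise.

**Assumption 1.** We have $q=0$ and $f\in C^2$. The maps $F$, $\nabla F$, $\nabla_xf$ and $\nabla^2_{xy}f$ are $\ell$-Lipschitz on $\mathbb R^m\times\mathbb B$.

**Definition 1.** Let $K$ be any number such that, for every 1-Lipschitz map $b:\mathbb B\to\mathbb B$,
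$$\mathbb E\max_{a\in Y,\ \pm}\big\langle(a\pm b(a),1),\nabla\ln p(\omega)\big\rangle^2\le K^2.$$
Put $\kappa=1+K\ell$.

For the cosine law one can take $K=\pi\sqrt{5(n+1)}/\sigma$. For the Gaussian law one can take

$$K=\frac{4w(Y)+5}{\sigma},\qquad w(Y)=\mathbb E\max_{a\in Y}\langle N,a\rangle,\quad N\sim N(0,I_n). \tag{6}$$

The Gaussian width $w(Y)$ is at most $\sqrt n$, and at most $\sqrt{2\ln|Y|}$ for finite $Y$.

For a lower semicontinuous $g:Y\to\mathbb R$, let $\pi_g$ be the law of the minimizer of $g+r_\omega$, and write $\pi_g(\psi)=\int\psi\,d\pi_g$. Put $\operatorname{osc}\psi=\sup_Y\psi-\inf_Y\psi$. For $h$ on $\mathbb B$, put $[h]=\max\{\sup\|\nabla h\|,\operatorname{Lip}\nabla h\}$.

**Lemma 1.** Let $[h]<\infty$ and let $\psi$ be bounded and Borel. Then $\chi(u)=\pi_{g+uh}(\psi)$ is differentiable, and
$$|\chi'|\le\tfrac K2[h]\operatorname{osc}\psi,\qquad \operatorname{Lip}\chi'\le K^2[h]^2\operatorname{osc}\psi .$$

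**Lemma 2.** Let $z$ minimize $g+r_\omega$. Let $\gamma\in[0,\infty]$ be the largest constant such that $(g+r_\omega)(y)\ge(g+r_\omega)(z)+\frac\gamma2\|y-z\|^2$ on $Y$. Then $\mathbb P(\gamma<u)\le Ku$ for all $u>0$. Any measurable $\eta$-optimal point $\tilde z$ satisfies $\mathbb E\|\tilde z-z\|\le\sqrt{8K\eta}$.

These two lemmas take the place of the implicit function theorem.

**Theorem 1.** Under Assumption 1 and Tikhonov noise, $\Phi$ is differentiable and $\nabla\Phi$ is $2\ell\kappa^2$-Lipschitz. Moreover,

$$\nabla\Phi(x)=\pi_{f(x,\cdot)}\big(\nabla_xF(x,\cdot)\big)+\frac{d}{ds}\Big|_{s=0}\pi_{f(x,\cdot)+sF(x,\cdot)}\big(\nabla_xf(x,\cdot)\big). \tag{7}$$

**Theorem 2.** In the setting of Theorem 1, let $0<s\le1$ and $0<\tau\le\infty$. Then
$$\|\mathbb EG-\nabla\Phi(x)\|\le\begin{cases}\ell\sqrt{8\kappa^3s},&\tau<\infty,\\ \ell\kappa^2s,&\tau=\infty,\end{cases}\qquad \mathbb E\|G\|^2\le\frac{16e^{4\ell/\tau}\ell^2\kappa}{s}.$$
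The minimizer in Eq. (3) need not be unique.

The original optimistic problem is recovered as the noise vanishes.

**Proposition 1.** Let Assumption 1 hold. Define $\Phi_j$ by Eq. (2) with LL objective $f+\nu_jF$ and Tikhonov noise $\omega_j$, where $\nu_j\downarrow0$ and $\mathbb E\|\omega_j\|/\nu_j\to0$. Then $\Phi_j\to\varphi$ pointwise, and $\Phi_j$ epi-converges to $\varphi$.

We now turn to coupled constraints and higher derivatives.

**Assumption 2.** The functions $F,f,c_1,\dots,c_q$ are $C^{3k}$. Their derivatives of orders $1,\dots,3k$ have operator norm at most $\ell$ on $\mathbb R^m\times\mathbb B$.

**Definition 2.** A function *has $k$ derivatives bounded by $M$* if it is $C^{k-1}$ and its derivatives of orders $0,\dots,k-1$ are $M$-Lipschitz. A constant is *moderate* if it is at most $(2\ell(n+q)/\sigma)^{C_k}$, where $C_k$ depends only on $k$. From here on, $M$ denotes moderate constants that may change from line to line.

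Moderate constants do not depend on $m$, $Y$ or $\lambda$. Let $\Phi_\lambda(x,u)$ be the expectation of $F(x,\cdot)$ at the minimizer of $\tilde f(x,\cdot)+uF(x,\cdot)$ over $Y$. The next two lemmas assume Assumption 2 and polynomial noise of degree $2k$.

**Lemma 3.** $\Phi_\lambda$ has $k$ derivatives bounded by $M$ on $\mathbb R^m\times(-2,2)$.

**Lemma 4.** $|\Phi_\lambda(x,0)-\Phi(x)|\le M/\lambda$ for all $x$.

Together they give the main result.

**Theorem 3.** Let $k\ge1$. Under Assumption 2 and polynomial noise of degree $2k$, the expected hyper-objective $\Phi$ has $k$ derivatives bounded by a moderate constant.

The theorem can be iterated. Let players $0,\dots,D$ choose $y_0=x,y_1,\dots,y_D$ in turn. Each objective depends on all decisions. Follower $j$ has a feasible set of the form $Y(\cdot)$ above, depending on $y_0,\dots,y_{j-1}$. It sees these decisions and its own independent perturbation. It minimizes its perturbed objective, averaged over the perturbations of later followers.

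**Corollary 1.** Suppose all objectives and constraint functions have bounded derivatives of every positive order on the whole space. Put $k_1=k$ and $k_{j+1}=3k_j+1$, and give follower $j$ polynomial noise of degree $2k_j$. Then the leader's expected objective has $k$ bounded derivatives.

## 5. Complexity Analysis

We count global solves in $y$. Apart from these, the methods use only function values and gradients in $x$.

The penalty direction can have variance of order $1/s$, because it sees a jump with probability of order $s$. Under the Gaussian law, we remove this factor by searching for jumps along a random line.

**Algorithm 2 (bisection direction at $x$).**

1. Draw $\omega=(\xi,t)$, then $\zeta\sim N(0,I_n)$, then $U$ uniformly from $[-\|\zeta\|,\|\zeta\|]$. Let $\xi_\perp$ be the part of $\xi$ orthogonal to $\zeta$. Let $z_u$ and $y_u$ be the LL and penalty solutions for the noise $(\xi_\perp+u\zeta,t)$.
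2. Put $\delta=2\ell s$ and $A=2\sigma\sqrt{\ln(2/s)}/\|\zeta\|$. Bisect $[-A,A+\delta]$ until its length is at most $\delta$. Keep the left half exactly when $\langle\zeta,z_u\rangle\ge U$ at the midpoint $u$. Let $u_0$ be the final left endpoint.
3. Draw $u$ uniformly from $[u_0-\delta,u_0+\delta]$. Accept it if
$$|u|\le A,\qquad\langle\zeta,y_u-z_u\rangle\ge\|y_u-z_u\|,\qquad0<U-\langle\zeta,z_u\rangle<\tfrac12\|y_u-z_u\|. \tag{8}$$
4. Let $\rho$ be the density of $N(0,\sigma^2/\|\zeta\|^2)$, and let $p_0=\mathbb P(N(0,1)\ge1)$. Return
$$G=\nabla_xF(x,z(x,\omega))+\mathbf 1_{\rm accept}\,\frac{16\ell\|\zeta\|\rho(u)}{p_0}\,\frac{\nabla_xf(x,y_u)-\nabla_xf(x,z_u)}{\|y_u-z_u\|}.$$

**Theorem 4.** Let $0<\epsilon\le1$ and $\Phi(x_0)-\inf\Phi\le\Delta$ with $\Delta>0$. For each row of Table 2, Algorithm 1 with that direction and the parameters of Appendix C achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

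**Table 2.** Complexity, up to absolute factors and rounding. Rows (a)–(c) use Assumption 1 and Tikhonov noise. Row (d) uses Assumption 2 and polynomial noise with $k=2$.

| Direction | Iterations | Solves per iteration |
|---|---|---|
| (a) barrier, $\tau\ge\ell$ | $\Delta\ell^5\kappa^6\epsilon^{-6}$ | 2 |
| (b) penalty | $\Delta\ell^4\kappa^5\epsilon^{-5}$ | 2 |
| (c) bisection, Gaussian law | $\Delta\ell^3\kappa^2(1+n\ell/\sigma)^2\epsilon^{-4}$ | $\ln(2\ell\kappa/\epsilon)$ in expectation |
| (d) penalty for Eq. (5) | $M\Delta\epsilon^{-10}$ | 2 |

Up to a logarithm, row (c) has the same dependence on $\epsilon$ as single-level stochastic gradient descent (Ghadimi & Lan, 2013). We do not claim that these exponents are optimal.

## 6. Sharpness Results

Theorem 1 cannot be improved in the number of random coefficients, the order of smoothness, or the size of the constant.

**Proposition 2.** In each item the instance has $m=1$ and satisfies Assumption 1.

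1. Let $\phi:\mathbb B\to\mathbb R^n$ be continuous and let $\omega\in\mathbb R^n$ have any law. For the regularizer $\langle\omega,\phi(y)\rangle$, there is an instance on which $\Phi$ is not differentiable, under any tie-breaking rule.
2. For Gaussian Tikhonov noise, there is an instance on which $\Phi$ is not twice differentiable.
3. There are absolute constants $c>0$, $\ell$ and $n_0$ with the following property. For $n\ge n_0$ and any density of $(\xi,t)$ with $\mathbb E\|\xi\|\le\delta$, there is an instance on which $\Phi$ has no $L$-Lipschitz gradient with $L<cn^2/\delta^2$.

By item 1, neither a random linear term nor a random weight is enough alone. For the Gaussian law, item 3 gives $L\ge cn/\sigma^2$, which matches Theorem 1 and Eq. (6).

## 7. Conclusions

A small random regularizer gives every BLO with smooth data a smooth expected hyper-objective. Value-function directions estimate its gradient, while sample-wise differentiation can fail to. The constants necessarily grow as the noise vanishes, and the cost of solving a non-convex LL problem globally remains. The least degree of noise that gives $k$ derivatives is open in general, as is the optimal exponent of $\epsilon$.

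# Appendix

Appendix A collects standard facts. Appendices B, C and D prove the results of Sections 4, 5 and 6.

## A. Preliminaries

**(F1) Uniqueness.** Let $g$ be lower semicontinuous on a compact set. The concave function $\xi\mapsto\min(g-\langle\xi,\cdot\rangle)$ is differentiable almost everywhere, and every minimizer $y$ gives the supergradient $-y$. Hence the minimizer is unique for almost every $\xi$. This applies to both kinds of noise after conditioning on the other coefficients.

**(F2) Finite approximation.** Choose finite sets $Y_1\subset Y_2\subset\dots\subset Y$ such that the graph of $g$ over their union is dense in the graph of $g$. For continuous $h$, we have $\min_{Y_j}(g+h)\to\min_Y(g+h)$. By lower semicontinuity, cluster points of minimizers are minimizers. So the minimizers converge whenever the minimizer over $Y$ is unique.

**(F3) Lipschitz gradients.** If both functions $\frac L2\|x\|^2\pm\chi(x)$ are convex, then $\chi$ is differentiable and $\nabla\chi$ is $L$-Lipschitz. This applies when $\chi$ is continuous and its second differences with step $v$ are at most $L\|v\|^2$ in absolute value. It also applies when $\chi$ has at every point an affine approximation with error at most $\frac L2\|v\|^2$.

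**(F4) Gradient bound.** If $\chi\ge0$ on a Euclidean space and $\nabla\chi$ is $L$-Lipschitz, then $\|\nabla\chi\|^2\le2L\chi$.

## B. Proofs of Section 4

### B.1 The values of $K$

One can always take $K^2=5\,\mathbb E\|\nabla\ln p\|^2$. For the cosine law, each coordinate contributes $\pi^2/\sigma^2$ to this expectation.

For the Gaussian law, $\sigma\nabla\ln p$ is a standard normal vector $(N,N_0)$. Let $b:\mathbb B\to\mathbb B$ be 1-Lipschitz. The variable $\max_{a\in Y}|\langle b(a),N\rangle|$ has mean at most $1+2w(Y)$, by the Sudakov–Fernique inequality. It has variance at most $1$, by the Gaussian Poincaré inequality. Its $L^2$ norm is therefore at most $2+2w(Y)$. Applying this to $b$ and to the identity, and adding $\|N_0\|_{L^2}=1$, gives Eq. (6).

### B.2 Proof of Lemma 1

By scaling, assume $[h]\le1$. First let $Y$ be finite. Let $C_a(u)$ be the set of $\omega$ for which $a$ minimizes $g+uh+r_\omega$. For fixed $u$, these cells partition $\mathbb R^{n+1}$ up to null sets. Put $P_a(u)=\mathbb P(C_a(u))$ and $R_a=\sqrt{P_a}$.

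*First differences.* Let $V_a^\pm=(a\mp\nabla h(a),1)$. For all $y$,
$$\pm(h(y)-h(a))\le\pm\langle\nabla h(a),y-a\rangle+\tfrac12\|y-a\|^2=r_{V_a^\pm}(y)-r_{V_a^\pm}(a).$$
Hence $C_a(u\pm\delta)\subset C_a(u)-\delta V_a^\pm$ for $\delta>0$. The triangle inequality gives
$$R_a(u\pm\delta)\le R_a(u)+\big\|\sqrt p(\cdot-\delta V_a^\pm)-\sqrt p\big\|_{L^2(C_a(u))}.$$
Since $\sqrt p\in H^1$, the function $R_a$ is Lipschitz. For almost every $u$,
$$R_a'(u)^2\le\max_\pm\int_{C_a(u)}\langle V_a^\pm,\nabla\sqrt p\rangle^2\le\frac14\int_{C_a(u)}\max_\pm\langle V_a^\pm,\nabla\ln p\rangle^2\,p .$$
Summing over $a$ gives $\sum_aR_a'^2\le K^2/4$. So the unit vector $R(u)=(R_a(u))_a$ is $\frac K2$-Lipschitz. By Cauchy–Schwarz,

$$\tfrac12\sum_a|P_a(u)-P_a(u')|\le\|R(u)-R(u')\|\le\tfrac K2|u-u'|. \tag{9}$$

*Second differences.* The set $\{(\omega,u):\omega\in C_a(u)\}$ is an intersection of half-spaces. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $P_a(u)\ge R_a(u+\delta)R_a(u-\delta)$. Therefore
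$$E_a:=P_a(u+\delta)+P_a(u-\delta)-2P_a(u)\le\big(R_a(u+\delta)-R_a(u-\delta)\big)^2.$$
Since $\sum_aE_a=0$, this one-sided bound controls both signs:

$$\tfrac12\sum_a|E_a|=\sum_a(E_a)_+\le K^2\delta^2. \tag{10}$$

*General $Y$.* By (F1) and (F2), the laws on $Y_j$ converge weakly to $\pi_{g+uh}$ for each $u$. The total variation norm is lower semicontinuous under weak convergence, so Eqs. (9) and (10) persist as total variation bounds. A signed measure $\nu$ of total mass zero satisfies $|\nu(\psi)|\le\frac12|\nu|(Y)\operatorname{osc}\psi$. The lemma now follows from (F3). ∎

### B.3 Proof of Lemma 2

Let $Y$ be finite, and let $C_a$ be the cell of $a$ for $g+r_\omega$. Up to a null set, the event $\{z=a,\ \gamma\ge u\}$ is $C_a+u(a,1)$, which is a subset of $C_a$. Since $p\in W^{1,1}$,
$$\frac d{du}\mathbb P(\gamma\ge u)=\sum_a\int_{C_a+u(a,1)}\langle(a,1),\nabla p\rangle\ge-K.$$
This proves the first claim for finite $Y$.

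For general $Y$, use (F2). Almost surely, if $\gamma_j\ge u$ for infinitely many $j$, then $\gamma\ge u$. Hence $\mathbb P(\gamma\ge u)\ge\limsup_j\mathbb P(\gamma_j\ge u)\ge1-Ku$.

Finally, $\|\tilde z-z\|\le\sqrt{2\eta/\gamma}$, and $\mathbb E\gamma^{-1/2}\le\int_0^\infty\min(1,Kv^{-2})\,dv=2\sqrt K$. ∎

### B.4 Proof of Theorem 1

Write $g=f(x,\cdot)$, $F_x=F(x,\cdot)$ and $\mathsf D(h,\psi)=\frac d{du}\big|_{u=0}\pi_{g+uh}(\psi)$. This is linear in $\psi$.

We first show that

$$\mathsf D(h,\psi)=\mathsf D(\psi,h)\quad\text{whenever }[h],[\psi]<\infty. \tag{11}$$

By Danskin's theorem, (F1) and dominated convergence, the function $(u,v)\mapsto\mathbb E\min(g+uh+v\psi+r_\omega)$ has gradient $(\pi_{g+uh+v\psi}(h),\pi_{g+uh+v\psi}(\psi))$. Applying Lemma 1 along every line in the plane, and then (F3), shows that this gradient is $C^1$. Equality of mixed partial derivatives gives Eq. (11).

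Now fix $v\in\mathbb R^m$ and put $h=f(x+v,\cdot)-g$, so that $[h]\le\ell\|v\|$. Then
$$\Phi(x+v)-\Phi(x)=\pi_{g+h}(F_{x+v}-F_x)+(\pi_{g+h}-\pi_g)(F_x).$$
We make four replacements. Each error is bounded by Lemma 1 or Taylor's formula.

1. In the first term, replace $\pi_{g+h}$ by $\pi_g$. Since $\operatorname{osc}(F_{x+v}-F_x)\le2\ell\|v\|$, the error is at most $K\ell^2\|v\|^2$.
2. Replace $F_{x+v}-F_x$ by $\langle\nabla_xF,v\rangle$. The error is at most $\frac\ell2\|v\|^2$.
3. Replace the second term by $\mathsf D(h,F_x)=\mathsf D(F_x,h)$. Since $\operatorname{osc}F_x\le2\ell$, the error is at most $K^2\ell^3\|v\|^2$.
4. In $\mathsf D(F_x,h)$, replace $h$ by $\langle\nabla_xf,v\rangle$. The difference has oscillation at most $\ell\|v\|^2$, so the error is at most $\frac12K\ell^2\|v\|^2$.

What remains is the inner product of $v$ with the right side of Eq. (7). The errors sum to at most $\ell\kappa^2\|v\|^2$, and (F3) completes the proof. ∎

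### B.5 Proof of Theorem 2

Fix $x$, and write $F$ for $F(x,\cdot)$ and $g$ for $f(x,\cdot)$.

*Second moment.* Comparing $y$ with $z$ in Eq. (3) gives
$$\frac{\gamma\|y-z\|^2}{2s}\le\frac{d(y)}s\le\beta(d(y))\le F(z)-F(y)\le\ell\|y-z\|\le2\ell.$$
Thus $\|y-z\|\le\min(2,2s\ell/\gamma)$. By Lemma 2,

$$\mathbb E\|y-z\|^2\le\int_0^22v\cdot\frac{2Ks\ell}v\,dv=8K\ell s. \tag{12}$$

Also $\beta'(d(y))=e^{\beta(d(y))/\tau}/s\le e^{2\ell/\tau}/s$. Hence $\mathbb E\|G\|^2\le2\ell^2+16e^{4\ell/\tau}K\ell^3/s$, which gives the stated bound.

*Bias for $\tau=\infty$.* Here
$$\mathbb EG=\pi_{g+sF}(\nabla_xF)+s^{-1}(\pi_{g+sF}-\pi_g)(\nabla_xf).$$
Test against a unit vector and compare with Eq. (7). By Lemma 1, the error is at most $K\ell^2s+K^2\ell^3s\le\ell\kappa^2s$.

*Bias for $\tau<\infty$.* Fix a unit vector $e$ and put $h=\langle\nabla_xf(x,\cdot),e\rangle$, so that $[h]\le\ell$. Let $d_u$ be the gap function of $g+uh+r_\omega$. Define
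$$B_u=\min_Y\,(F+\beta\circ d_u),\qquad\chi(u)=\mathbb EB_u,\qquad\chi_0(u)=\pi_{g+uh}(F).$$

We first express the law of $B_u$ through ordinary minimizers. For $c\in\mathbb R$, let $\theta_c=\beta^{-1}((c-F)_+)$. This function is continuous, nonnegative, and positive exactly on $\{F<c\}$. We have $B_u<c$ if and only if $\min(d_u-\theta_c)<0$.

If this minimum is negative, its minimizer lies in $\{F<c\}$. Otherwise it equals zero and is attained at the zero of $d_u$, where $\theta_c$ must vanish. In that case the almost surely unique minimizer lies outside $\{F<c\}$. Therefore
$$\chi(u)=\max_YF-\int_{\min_YF}^{\max_YF}\pi_{g-\theta_c+uh}(\{F<c\})\,dc .$$
By Lemma 1, both $\chi'$ and $\chi_0'$ exist and are $2K^2\ell^3$-Lipschitz.

Since $\beta(d)\ge d/s$, the value $B_u$ is at least the value of $F$ at the minimizer of $g+uh+sF+r_\omega$. It is at most the value of $F$ at the zero of $d_u$. Lemma 1 then gives $0\le\chi_0-\chi\le K\ell^2s$. By (F4),

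$$|\chi_0'(0)-\chi'(0)|\le\sqrt{8K^3\ell^5s}. \tag{13}$$

It remains to identify the two derivatives. By Eq. (11), $\chi_0'(0)$ is the $e$-component of the second term in Eq. (7). For $y$ from Eq. (3), we have
$$\chi(u)\le\mathbb E[F(y)+\beta(d_u(y))],$$
with equality at $u=0$. The right side can be differentiated at $0$ under the expectation, because $d_0(y)\le\mu(1-e^{-2\ell/\tau})$ and $|d_u-d_0|\le2\ell|u|$. Two differentiable functions that touch in this way have the same derivative, so
$$\chi'(0)=\mathbb E\big[\beta'(d(y))\,(h(y)-h(z))\big].$$
This is the $e$-component of the mean of the second term in Eq. (4).

By Eq. (12), the first term of Eq. (4) has bias at most $\ell\sqrt{8K\ell s}$. Adding Eq. (13) gives $\ell\kappa\sqrt{8K\ell s}\le\ell\sqrt{8\kappa^3s}$. ∎

### B.6 Proof of Proposition 1

We have $\operatorname{osc}r_\omega\le3\|\omega\|$. Comparing the perturbed solution $z$ with an optimistic solution gives
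$$0\le f(x,z)-\min_Yf(x,\cdot)\le\nu_j(\varphi(x)-F(x,z))+3\|\omega_j\|.$$
Hence $\Phi_j(x)\le\varphi(x)+3\mathbb E\|\omega_j\|/\nu_j$, and so $\limsup_j\Phi_j(x)\le\varphi(x)$.

Now let $x_j\to x$. The same inequality shows that the unperturbed LL gap at $x_j$ tends to zero in probability. By compactness, for each $\eta>0$ there is $\delta>0$ such that $F(x',y)\ge\varphi(x)-\eta$ whenever $\|x'-x\|\le\delta$ and $y$ has gap at most $\delta$ at $x'$. Since $F$ is locally bounded, $\liminf_j\Phi_j(x_j)\ge\varphi(x)$. ∎

### B.7 Proof of Lemma 3

Each differentiation brings in one more LL point that nearly ties with the winner. We interpolate the perturbation at the points already involved and dominate the remainder by a polynomial that vanishes there.

For $h:\mathbb B\to\mathbb R^{q+1}$, let $\|h\|_*$ be the largest operator norm of a derivative of order $0,\dots,2k$ of a component of $h$. Put $A_0=3(q+1)(2n)^{2k}$.

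*Step 1: interpolation.* Let $S\subset\mathbb B$ with $1\le|S|\le k$, and let $\|h\|_*\le1$. We claim that there is a polynomial map $P$ of degree below $2k$ with

$$|h_i(y)-P_i(y)|\le Q_S(y):=\prod_{b\in S}\|y-b\|^2\qquad(y\in\mathbb B,\ 0\le i\le q), \tag{14}$$

and that the coefficient vectors of $P$ and of $Q=(Q_S,\dots,Q_S)$ have $\ell_1$ norm at most $A_0$.

List each point of $S$ twice as $b_1,\dots,b_J$. The Kergin–Micchelli formula states that
$$h_i(y)=\sum_{j=0}^{J-1}\int_{[b_1,\dots,b_{j+1}]}D^jh_i[y-b_1,\dots,y-b_j]+\int_{[b_1,\dots,b_J,y]}D^Jh_i[y-b_1,\dots,y-b_J].$$
Here $\int_{[v_0,\dots,v_j]}$ integrates the base point over convex combinations of $v_0,\dots,v_j$, with uniformly distributed weights and total mass $1/j!$.

Let $P_i$ be the sum. The remainder gives Eq. (14). The $j$-th summand has coefficient norm at most $(2n)^j/j!$, and $Q_S$ has coefficient norm at most $(4n)^k$. This proves the claim.

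*Step 2: a family closed under differentiation.* Let $Y$ be finite. We work with arrays $W=(W_y)_{y\in Y}$, where $W_y\in\mathbb R^{q+1}$. A map $h$ defines the direction $(h(y))_{y\in Y}$ and the derivative $\partial_h$.

Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on some half-line. Fix $a\in Y$. For $a\in S\subset Y$, call $T$ an *$S$-term* if
$$T(W)=\Theta\big((W_y)_{y\in S}\big)\prod_{y\notin S}H\big(\Gamma_y(W_y)-\Gamma_a(W_a)\big),$$
where $\Theta\ge0$ is smooth, and $\Theta$ and each of its derivatives are bounded.

Each $\Gamma_y$ is nondecreasing in every coordinate and has bounded derivatives of every positive order. Hence, for $y\notin S$, the function $T^{y,i}=\partial T/\partial W_{y,i}$ is an $(S\cup\{y\})$-term. In particular, it is nonnegative.

Let $\mathbf r(\omega)$ be the array of values of $(r_0,\dots,r_q)$ on $Y$. For a weight $\varrho$, put
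$$\langle T,\varrho\rangle(W)=\int T(W+\mathbf r(\omega))\,\varrho(\omega)\,d\omega .$$
Suppose $\varrho\in W^{1,1}$, and let $P$ be a polynomial map of degree at most $2k$ with coefficient vector $v$. Integration by parts gives

$$\langle\partial_PT,\varrho\rangle=-\langle T,\partial_v\varrho\rangle. \tag{15}$$

*Step 3: the main estimate.* Let $T$ be an $S$-term with $|S|+j\le k+1$. Let $\|h_1\|_*,\dots,\|h_j\|_*\le1$. Let $\varrho$ be smooth with $|\partial^\alpha\varrho|\le\sigma^{-|\alpha|}p$ for $|\alpha|\le j$. We claim that, at every $W$,

$$\big|\partial_{h_1}\cdots\partial_{h_j}\langle T,\varrho\rangle\big|\le(2A_0/\sigma)^j\,\langle T,p\rangle. \tag{16}$$

We use induction on $j$. The case $j=0$ holds because $T\ge0$.

Let $j\ge1$, so that $|S|\le k$. Take $P$ from Step 1 for $h=h_j$, and let $v$ be its coefficient vector. Since $h-P$ vanishes on $S$, Eq. (15) gives
$$\partial_h\langle T,\varrho\rangle=-\langle T,\partial_v\varrho\rangle+\sum_{y\notin S,\ i}(h-P)_i(y)\,\langle T^{y,i},\varrho\rangle .$$
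Apply $\partial_{h_1}\cdots\partial_{h_{j-1}}$. The induction hypothesis applies to $T$ with the weight $\sigma\partial_v\varrho/A_0$, and to each $T^{y,i}$ with the weight $\varrho$. By Eq. (14), the left side of Eq. (16) is at most
$$(2A_0/\sigma)^{j-1}\Big(\frac{A_0}\sigma\langle T,p\rangle+\sum_{y\notin S,\ i}Q_S(y)\,\langle T^{y,i},p\rangle\Big).$$

Because $Q_S$ vanishes on $S$, the last sum equals $\langle\partial_QT,p\rangle$. The map $Q$ has degree at most $2k$, and each first partial derivative of the logistic density is bounded by $p/\sigma$ in absolute value. By Eq. (15), the sum is at most $(A_0/\sigma)\langle T,p\rangle$. This proves Eq. (16).

*Step 4: conclusion.* Let $T_a$ be the $\{a\}$-term with $\Theta=1$, and put $P_a=\langle T_a,p\rangle$. At most one $T_a$ is nonzero at any array, so $\sum_aP_a\le1$.

The logistic density satisfies $|\partial^\alpha p|\le C_k\sigma^{-|\alpha|}p$ for $|\alpha|\le k$. Hence Eq. (16) gives
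$$|\partial_{h_1}\cdots\partial_{h_j}P_a|\le M\,P_a\prod_l\|h_l\|_*\qquad(j\le k).$$

Put $\bar F(x,y)=F(x,y)-F(x,y^0)$, so that $|\bar F|\le2\ell$. Let $W(x,u)$ be the array of values of $(f+u\bar F,c_1,\dots,c_q)(x,\cdot)$. For $|u|<2$, its derivatives of orders $1,\dots,k$ in unit directions of $(x,u)$ have $\|\cdot\|_*\le C_k\ell$. By the chain and product rules, the function
$$F(x,y^0)+\sum_a\bar F(x,a)\,P_a(W(x,u))$$
has $k$ derivatives bounded by $M$. This bound does not depend on $Y$, $H$ or $\lambda$.

By Arzelà–Ascoli, having $k$ derivatives bounded by $M$ is preserved under pointwise limits. Let $H$ tend to the indicator of $(0,\infty)$. By (F1), the displayed function tends to $\Phi_\lambda$. For compact $Y$, apply (F2) with finite sets that contain $y^0$ and whose union is dense in $Y$. ∎

### B.8 Proof of Lemma 4

Assume $q\ge1$, since otherwise there is nothing to prove. Define the exact penalty $\hat f=f+r_0+\lambda\max_i(c_i+r_i)_+$, with no penalty at $y^0$. Let $\hat z$ minimize $\hat f$, and let $\tilde z$ minimize $\tilde f$.

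*Comparing $\hat z$ with $z$.* Consider the direction in $\omega$ that lowers the constant terms of $r_1,\dots,r_q$ equally. Condition on the component of $\omega$ orthogonal to it. The constraints become $\max_i\bar c_i(y)\le\theta$, with fixed $\bar c_i$ and random $\theta$. The logarithm of the density of $\theta$ is $(q/\sigma)$-Lipschitz, so this density is at most $q/\sigma$.

The optimal value $V(\theta)$ is nonincreasing, with total decrease at most $O=\operatorname{osc}(f+r_0)$. If $\hat z\ne y^0$ violates the constraints by $\delta>0$, then
$$V(\theta+\delta)+\lambda\delta\le V(\theta).$$
Pairwise disjoint intervals $[\theta,\theta+\delta]$ with this property have total length at most $O/\lambda$. By the Vitali covering lemma, the set of such $\theta$ has measure at most $5O/\lambda$.

A feasible $\hat z$ equals $z$ almost surely. Thus $\mathbb P(\hat z\ne z)\le5q\,\mathbb EO/(\sigma\lambda)\le M/\lambda$.

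*Comparing $\tilde z$ with $\hat z$.* We have $0\le\tilde f-\hat f\le\eta:=\lambda^{-2}\ln(q+1)$, so $\tilde z$ is $\eta$-optimal for $\hat f$. Condition on the component of $\omega$ orthogonal to the subspace of Tikhonov terms in $r_0$. The conditional density of $(\xi,t)$ is log-concave, and its logarithm has gradient of norm at most $2n/\sigma$. Lemma 2 with $K=5n/\sigma$ gives $\mathbb E\|\tilde z-\hat z\|\le M/\lambda$.

Since $F$ is $\ell$-Lipschitz, the two comparisons prove the lemma. ∎

### B.9 Proofs of Theorem 3 and Corollary 1

By Lemma 4, $\Phi_\lambda(\cdot,0)\to\Phi$ as $\lambda\to\infty$. The bounds of Lemma 3 do not depend on $\lambda$, so they pass to the limit. This proves Theorem 3.

For the corollary, apply Theorem 3 to follower $D$, with UL variable $(y_0,\dots,y_{D-1})$ and with each earlier player's objective as $F$. If $D>1$, the averaged objectives are $C^{3k_{D-1}}$ with bounded derivatives, because $k_D-1=3k_{D-1}$. So Assumption 2 holds for follower $D-1$. Repeat until only the leader remains. ∎

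## C. Proof of Theorem 4

Suppose $\nabla\Phi$ is $L$-Lipschitz, the bias of $G$ is at most $\epsilon/2$, and $\mathbb E\|G\|^2\le V$. Then
$$\mathbb E\Phi(x_{j+1})\le\mathbb E\Phi(x_j)-\frac\alpha2\mathbb E\|\nabla\Phi(x_j)\|^2+\frac{\alpha\epsilon^2}8+\frac{L\alpha^2V}2.$$
Take $\alpha=\epsilon^2/(4LV)$ and $T=\lceil16\Delta LV/\epsilon^4\rceil$. Summing over $j$ gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It remains to bound the bias and $V$ in each row.

**Rows (a) and (b).** Use Theorems 1 and 2 with $s=\epsilon^2/(32\ell^2\kappa^3)$ and $s=\epsilon/(2\ell\kappa^2)$, respectively.

**Row (c).** Condition on $(\zeta,\xi_\perp,t)$. The function $\Lambda(u)=\langle\zeta,z_u\rangle$ is nondecreasing. We first show that every pair $(u,U)$ satisfying Eq. (8) has $|u-u_0|\le\delta$.

Let $g_u$ be the perturbed LL objective at $u$, and put $J=\|y_u-z_u\|$. Optimality of $y_u$ gives $g_u(y_u)-g_u(z_u)\le s\ell J=\delta J/2$. Optimality of $z_u$ and of $z_{u+\delta}$ gives
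$$g_u(z_u)-\delta\Lambda(u+\delta)\le g_u(z_{u+\delta})-\delta\Lambda(u+\delta)\le g_u(y_u)-\delta\langle\zeta,y_u\rangle.$$
Hence $\Lambda(u+\delta)\ge\langle\zeta,y_u\rangle-J/2\ge\Lambda(u)+J/2$. By Eq. (8), $\Lambda(u)<U<\Lambda(u+\delta)$.

The final left endpoint $u_0$ either equals $-A$ or has $\Lambda(u_0)<U$. In both cases $u_0\le u+\delta$. The final right endpoint either equals $A+\delta$ or has $\Lambda\ge U$ there. In both cases it is at least $u$. Thus $|u-u_0|\le\delta$.

For each $u$, the admissible values of $U$ form an interval of length $J/2$ inside $[-\|\zeta\|,\|\zeta\|]$. Integrating first over $U$, we find that the second term of $G$ has conditional mean
$$\frac1{p_0}\int_{-A}^A\mathbf 1\{\langle\zeta,y_u-z_u\rangle\ge\|y_u-z_u\|\}\,\frac{\nabla_xf(x,y_u)-\nabla_xf(x,z_u)}s\,\rho(u)\,du.$$
The mass of $\rho$ outside $[-A,A]$ is at most $s^2/2$. Extending the integral to $\mathbb R$ therefore changes this expression by at most $\ell s/p_0\le7\ell s$.

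For $u\sim\rho$, the noise $(\xi_\perp+u\zeta,t)$ has the law of $\omega$ and is independent of $\zeta$. So the indicator averages to $p_0$ whenever $y_u\ne z_u$. The extended expression thus has the same mean as the second term of the penalty direction. By Appendix B.5, the total bias is at most $K^2\ell^3s+7\ell s\le8\ell\kappa^2s$. Take $s=\epsilon/(16\ell\kappa^2)$.

Since $\rho\le\|\zeta\|/\sigma$, we have $\|G\|\le\ell+16\ell^2\|\zeta\|^2/(p_0\sigma)$. Hence $V=O(\ell^2(1+n\ell/\sigma)^2)$. The bisection uses $\lceil\log_2(1+2A/\delta)\rceil$ solves, whose expectation is $O(\ln(2/s))$.

**Row (d).** For each $\omega$, let $y_u$ minimize $\tilde f+uF$. The envelope theorem gives
$$\min_Y(\tilde f+sF)-\min_Y\tilde f=\int_0^sF(x,y_u)\,du.$$
Take expectations and differentiate in $x$. On the left, use Danskin's theorem, (F1) and the bound $\|\nabla_x\tilde f\|\le(1+\lambda)\ell$. For Danskin's theorem, treat $y^0$ as an additional isolated point; its penalized copy is never optimal. This yields
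$$\mathbb EG=\frac1s\int_0^s\nabla_x\Phi_\lambda(x,u)\,du.$$

By Lemma 3, this is within $Ms$ of $\nabla_x\Phi_\lambda(x,0)$. By Lemmas 3 and 4, Theorem 3 and (F4), the latter is within $M/\sqrt\lambda$ of $\nabla\Phi(x)$. Take $s=\epsilon/M$ and $\lambda=(M/\epsilon)^2$ with a sufficiently large moderate $M$. Then the bias is at most $\epsilon/2$, and $V\le M\lambda^2/s^2\le M\epsilon^{-6}$. ∎

## D. Proof of Proposition 2

**Item 1.** Suppose first that $\phi(a)=\phi(a')$ for some $a\ne a'$. Take $Y=\{a,a'\}$, $F=b$ and $f=-xb$, where $b$ is smooth with $b(a)=1$ and $b(a')=0$. Then $\Phi$ jumps at $0$.

Otherwise $\phi$ is injective. By invariance of domain, its image contains an open set. So there are distinct points $a_-,a_0,a_+$ with $\phi(a_0)=\frac12(\phi(a_-)+\phi(a_+))$. Let $Z=\langle\omega,\phi(a_+)-\phi(a_0)\rangle$. Repeatedly halving an interval of positive probability, and keeping the heavier half, produces a point $v$ with
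$$\limsup_{x\downarrow0}\ \mathbb P(|Z-v|<x)/x>0.$$

Take $Y=\{a_-,a_0,a_+\}$, $F=b$ and $f=g-xb$. Here $b$ and $g$ are smooth, with $b(a_0)=1$, $b(a_\pm)=0$, $g(a_0)=0$ and $g(a_\pm)=\mp v$. Up to a common term, the perturbed costs are $-x$ and $\pm(Z-v)$. Thus $\Phi(x)=0$ for $x<0$, and $\Phi(x)\ge\mathbb P(|Z-v|<x)$ for $x>0$. So $\Phi$ is not differentiable at $0$.

**Item 2.** Take $Y=\{\pm\frac12\}^2$, $F=\frac12-2y_1y_2$ and $f=xF$. Then
$$\Phi(x)=\mathbb P\big(|\xi_1-\xi_2|-|\xi_1+\xi_2|>2x\big).$$
Up to scaling, $-\Phi'$ is the density of $|N_1|-|N_2|$ for independent standard normal variables. At $v$, this density equals $\frac2\pi\int_0^\infty e^{-u^2/2-(u+|v|)^2/2}\,du$. Its one-sided derivatives at $0$ are $\mp1/\pi$.

**Item 3.** Draw $J=\lceil e^{n/20}\rceil$ independent uniform points $a_i$ on the unit sphere, with independent fair labels $\varepsilon_i\in\{0,1\}$. For $i\ne j$ we have $\mathbb P(\langle a_i,a_j\rangle>\frac12)\le e^{-n/8}$. So all pairwise distances are at least $1$ with probability $1-o(1)$.

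Given $\xi\ne0$, the variables $\langle\xi,a_i\rangle/\|\xi\|$ are independent, with density proportional to $(1-v^2)^{(n-3)/2}$. Each lies in $[\frac15,\frac14]$ with probability at least $e^{-n/30}/40$. Hence the second largest is at least $\frac15$ with probability $1-o(1)$.

On $[\frac15,1)$, the log-density has slope at most $-(n-3)/5$. Given such a value of the second largest variable, the largest exceeds it by more than $20/n$ with probability at most $e^{-4}+o(1)$. Independently, the two corresponding labels differ with probability $\frac12$. Also $\mathbb P(\|\xi\|>10\delta)\le\frac1{10}$.

Let $Z_l=\max\{\langle\xi,a_i\rangle:\varepsilon_i=l\}$. Since $\frac12(1-e^{-4})-\frac1{10}>\frac13$, for large $n$ we can fix a 1-separated labelled configuration with
$$\mathbb P_\xi\big(|Z_1-Z_0|\le200\delta/n\big)\ge\tfrac13 .$$

Let $Y$ be this configuration. A sum of disjoint radial bumps gives a smooth $b$ with $b(a_i)=\varepsilon_i$ and with $[b]$ bounded by an absolute constant. Put $F=b$ and $f=xb$. The quadratic term is constant on $Y$, so $\Phi(x)=\mathbb P(Z_1-Z_0>x)$.

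This function takes values in $[0,1]$ and drops by at least $\frac13$ over an interval of length $400\delta/n$. If $\Phi'$ is $L$-Lipschitz, then $|\Phi'|\ge n/(1200\delta)$ at some point. By (F4), $2L\ge(n/(1200\delta))^2$. ∎
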